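\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\begin{document}

\begin{center}
{\bf ON TAILS AND EXPONENTIAL INEQUALITIES FOR FUNCTIONAL AUTOREGRESSIVE PROCESSES WITH FINITELY MANY COMPACT REGIMES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
We ask how heavy the tail of a Banach space valued random coefficient autoregressive process is when the noise is exponentially integrable but the coefficients are not strict contractions. We assume that the i.i.d.\ coefficients take finitely many values, all compact operators, that the top Lyapunov exponent is negative, and that the noise is independent of the coefficients and has an injective covariance operator. Let $a_n$ be the largest norm of a product of at most $n$ coefficients. If the joint spectral radius is at least one, then $-\log\PP(\|X_0\|>t)$ is, up to constant factors, the inverse function of $na_n$, whatever the noise. If it is at most one, we find the logarithmic order of the probability that the sample mean exceeds a small fixed level, and characterize when this probability decays exponentially. The main step is a deterministic theorem on products of compact operators. The tail formula can fail without compactness.

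\section{Introduction}

Autoregressive processes in function spaces are the basic models for curves observed sequentially in time; see Bosq \cite{Bosq}. To allow the dynamics to change, Guillas \cite{Gu} let the operator switch at random between two regimes. General random operators $\rho_n$ were studied by Boukhiar and Mourid \cite{BM} in Hilbert spaces and by Sharipov \cite{Sh} in Banach spaces. The standard examples are kernel operators, which are typically compact.

Exponential inequalities for such a process begin with its exponential integrability. Lemma 3.10 of \cite{Sh} shows that the process inherits this property from the noise if $\sup_n\|\rho_n\|<1$ almost surely. A stationary solution, however, exists as soon as the coefficients contract on average. This leaves a natural question: \emph{what tail does the process have when some sequences of regimes do not contract, and how fast does its sample mean then concentrate?}

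For real coefficients much is known about the tail. Values of modulus larger than one typically produce power tails \cite{Ke}, while $|\rho_0|\le1$ preserves exponential integrability \cite{GG}. Alsmeyer, Iksanov and R\"osler \cite{AIR} gave exact criteria for exponential moments, and the logarithmic asymptotics of light tails were developed in \cite{HW,Ko,LK}. Bardet, Gu\'erin and Malrieu \cite{BGM} found a trichotomy of polynomial, exponential and Gaussian tails for scalar diffusions with finitely many regimes. These light tail results are one-dimensional. Products of matrices can be unbounded without growing exponentially, and the possible rates of growth are varied \cite{PJ,VM,CS}. We know of no general tail estimate in this situation, even in $\mathbb R^d$.

The purpose of this paper is to answer the question, up to constants in the exponent, for finitely many compact regimes and non-degenerate, exponentially integrable noise. Unless the regimes are strict contractions in some equivalent norm, the order of $-\log\PP(\|X_0\|>t)$ depends only on the set of regimes. Bounded, Gaussian and exponential noises all give the same order. No assumption on the geometry of the space is needed.

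Our approach rests on a persistence property of compact operators with joint spectral radius one. If some product of at most $n$ of them has norm $a$, then some trajectory of length comparable to $n$ has \emph{average} size at least a constant times $a$. For one matrix this follows from the Jordan form. For one non-compact operator it is false \cite{BBMP}.

Section 2 contains definitions, Section 3 the results, and Section 4 the proofs and two examples.

\section{Notations and definitions}

Let $\B\neq\{0\}$ be a real separable Banach space with dual $\B^*$. We write $\|\cdot\|$ for the norms of vectors, functionals and operators. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$ for all large values of the argument. As in \cite{Sh}, $\xi\in\mathcal E$ means that $\E\exp(\gamma\|\xi\|)<\infty$ for some $\gamma>0$.

\begin{definition}
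A strong white noise is an i.i.d.\ sequence $(\eps_n,n\in\mathbb Z)$ in $\B$ with $\E\eps_0=0$ and $\E\|\eps_0\|^2<\infty$. It is \emph{non-degenerate} if
$$\tau(u):=\E|u(\eps_0)|>0\quad\text{for all }u\in\B^*\setminus\{0\},$$
that is, if its covariance operator is injective.
\end{definition}

\begin{definition}
Let $(\rho_n)$ be random bounded operators on $\B$, with $\rho_nx$ measurable for every $x$. Put $A_{n,0}=I$ and $A_{n,j}=\rho_n\cdots\rho_{n-j+1}$. The BRCA(1) process is the solution
\begin{equation}\label{series}
X_n=\sum_{j\ge0}A_{n,j}\eps_{n-j}
\end{equation}
of $X_n=\rho_nX_{n-1}+\eps_n$. We set $S_n=X_1+\dots+X_n$. The location parameter $\mu$ of \cite{Sh} is taken to be zero, which is no restriction.
\end{definition}

A \emph{word} is a sequence $w=i_1\dots i_k$ of letters from $\{1,\dots,q\}$. Its length is $|w|$, its prefix of length $j$ is $w_j$, and $vw$ denotes concatenation. For bounded operators $M_1,\dots,M_q$ on a real Banach space $F$ put $M_w=M_{i_k}\cdots M_{i_1}$ and $M_\emptyset=I$.

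\begin{definition}
The \emph{joint spectral radius} \cite{RS} of the family is
$$r(F)=\lim_n\max_{|w|=n}\|M_w\|^{1/n}=\inf_n\max_{|w|=n}\|M_w\|^{1/n}.$$
We use the same notation for the operators induced on invariant subspaces and their quotients. The space $F$ is \emph{irreducible} if $\{0\}$ and $F$ are its only closed subspaces invariant under all $M_i$.
\end{definition}

\begin{definition}
Let $D>0$ and $0<\theta<1$. A \emph{$(D,\theta)$-orbit of depth $H$} is a map $f$ from the words of length at most $H$ to $F$ such that
$$\|f(\emptyset)\|\le D,\qquad \|f(wi)-M_if(w)\|\le D\theta^{|w|}\quad(|w|<H,\ 1\le i\le q).$$
For positive integers $n,K$ with $Kn\le H$ we put
$$\sigma_{n,K}(f)=\frac1n\max_{|\omega|=Kn}\sum_{j=n}^{Kn}\|f(\omega_j)\|.$$
\end{definition}

Summing the errors along a word gives
\begin{equation}\label{drift}
\|f(vw)-M_wf(v)\|\le\frac{D\theta^{|v|}}{1-\theta}\max_{|w'|\le|w|}\|M_{w'}\|.
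\end{equation}
We also recall Ehrling's inequality. If the $M_i$ are compact and $N$ is a continuous norm on $F$, then
\begin{equation}\label{ehr}
\|M_iy\|\le\tfrac14\|y\|+CN(M_iy),\qquad y\in F.
\end{equation}
Indeed, let $\mathcal K_F$ be the closure of $\{M_iy:\|y\|\le1,\ i\le q\}$. This set is compact, so $N$ is bounded away from zero on $\{z\in\mathcal K_F:\|z\|\ge1/4\}$.

\section{Main results}

The idea is the following. With probability $e^{-Cn}$ one can prescribe the last $n$ regimes and push the last $n$ innovations in favourable directions. A noise with exponential tail can put its whole contribution, of size $n$, at the moment when the product of the regimes is largest. A bounded noise must spread its contribution over all $n$ moments. The two have the same effect only if large products persist.

We use the following conditions.
\begin{enumerate}
\item[(A1)] The $\rho_n$ are i.i.d.\ and independent of the strong white noise $(\eps_n)$.
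\item[(A2)] $\E\log^+\|\rho_0\|<\infty$, and the top Lyapunov exponent $\inf_n n^{-1}\E\log\|A_{0,n}\|$ is negative (possibly $-\infty$).
\item[(A3)] $\rho_0$ takes finitely many values $R_1,\dots,R_q$, each with positive probability, and these operators are compact.
\item[(A4)] The noise is non-degenerate and $\eps_0\in\mathcal E$.
\end{enumerate}
Under (A1) and (A2) the series \eqref{series} converges absolutely almost surely, by the subadditive ergodic theorem. Put
$$a_n=\max_{0\le j\le n}\operatorname{ess\,sup}\|A_{0,j}\|.$$
Under (A3) we let $M_i=R_i^*$, which are compact operators on $\B^*$, and $r=r(\B^*)$. Then $a_n=\max_{|w|\le n}\|M_w\|$. We also put
$$s_n=\max_{0\le j\le n}\ \max_{i_1,\dots,i_j}\|I+R_{i_j}+R_{i_{j-1}}R_{i_j}+\dots+R_{i_1}\cdots R_{i_j}\|$$
and
$$\psi(t)=\min\{n\ge1:na_n\ge t\},\qquad\varphi(t)=\min\{n\ge1:ns_n\ge t\}.$$
Both $(a_n)$ and $(s_n)$ are non-decreasing and at least one.

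We start with two elementary estimates.

\begin{lemma}\label{upper}
Assume (A1), (A2), $a_1<\infty$ and $\eps_0\in\mathcal E$. Then for some $\theta\in(0,1)$ and all $n\ge1$,
$$\PP(\|A_{0,n}\|\ge\theta^n)\le Ce^{-cn},\qquad\PP(\|X_0\|>Cna_n)\le Ce^{-cn}.$$
\end{lemma}

\begin{lemma}\label{lower}
Let $(\eps_n)$ be a strong white noise and $\delta>0$. There is $c>0$ with the following property. Let $u_0,\dots,u_H\in\B^*$ and $b=\sum_j\|u_j\|$ satisfy $\sum_j\tau(u_j)\ge\delta b$, and let $Z$ be a real random variable independent of $(\eps_0,\dots,\eps_H)$. Then
$$\PP\Big(\Big|Z+\sum_{j=0}^Hu_j(\eps_j)\Big|\ge\frac{\delta b}8\Big)\ge c^{H+1}.$$
\end{lemma}

The coefficients that preserve the class $\mathcal E$ for \emph{every} noise are easy to describe, without (A3).

\begin{theorem}\label{all}
Let $(\rho_n)$ be i.i.d.\ and satisfy (A2). Then $X_0\in\mathcal E$ for every strong white noise in $\mathcal E$ independent of $(\rho_n)$ if and only if $\B$ has an equivalent norm in which $\rho_0$ has operator norm at most one almost surely.
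\end{theorem}

The proof of necessity uses noises with exponential tails. Our main result concerns one given noise, which may be bounded.

\begin{theorem}\label{tail}
Assume (A1)--(A4) and $r\ge1$. Then
$$-\log\PP(\|X_0\|>t)\asymp\psi(t),\qquad t\to\infty.$$
\end{theorem}

\begin{corollary}\label{cor}
Assume (A1)--(A4).

1. $X_0\in\mathcal E$ if and only if $\B$ has an equivalent norm in which all $R_i$ have norm at most one.

2. $X_0$ has moments of all orders if and only if $r\le1$. In that case $\E\exp(\|X_0\|^\beta)<\infty$ for some $\beta>0$.
\end{corollary}

\begin{remark}
1) The case $r<1$, excluded in Theorem \ref{tail}, is the one in which the regimes are strict contractions in some equivalent norm \cite{RS}. Up to renorming, this is the setting of \cite[Lemma 3.10]{Sh}. There the tail does depend on the noise, since a bounded noise gives a bounded process.

2) For real nonvanishing coefficients, the criterion in Theorem \ref{all} and in part 1 of the corollary follows from \cite[Theorems 1.6 and 1.7]{AIR}. With finitely many real regimes, $\psi(t)$ can only have order $t$ or $\log t$. Other orders appear in Example \ref{ex1}. By part 2, tails of lognormal type never occur under (A1)--(A4).

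3) Compactness cannot be dropped; see Example \ref{ex2}. Neither can non-degeneracy, since a degenerate noise may lie in an invariant subspace on which the products grow more slowly.
\end{remark}

The next result gives the speed of concentration of the sample mean.

\begin{theorem}\label{mean}
Assume (A1)--(A4) and $r\le1$. For every $x>0$ there is $c>0$ such that $\PP(\|S_n\|>nx)\le e^{-c\varphi(n)}$ for large $n$. Moreover,
$$-\log\PP(\|S_n\|>nx)\asymp\varphi(n),\qquad n\to\infty,$$
for every $x>0$ if $(s_n)$ is unbounded, and for every sufficiently small $x>0$ if $(s_n)$ is bounded. In particular, these probabilities decay exponentially for all $x>0$ if and only if $\sup_ns_n<\infty$.
\end{theorem}

The lower bounds come from the following deterministic theorem. For $u\in\B^*$ define $\phi_u(\emptyset)=u$ and $\phi_u(wi)=M_i\phi_u(w)+u$. Taking adjoints shows that $s_n=\sup\{\|\phi_u(w)\|:\|u\|=1,\ |w|\le n\}$.

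\begin{theorem}\label{pers}
Let $R_1,\dots,R_q$ be compact and $r\le1$. There are an integer $K$ and $c>0$ such that for all $n\ge1$,
\begin{equation}\label{pers2}
\sup_{\|u\|=1}\max_{|\omega|=Kn}\sum_{j=0}^{Kn}\|\phi_u(\omega_j)\|\ge cns_n,
\end{equation}
and, if $r=1$,
\begin{equation}\label{pers1}
\sup_{\|u\|=1}\max_{|\omega|=Kn}\sum_{j=0}^{Kn}\|M_{\omega_j}u\|\ge cna_n.
\end{equation}
\end{theorem}

Its proof needs two lemmas. The first adapts known constructions, namely Barabanov's norm \cite{Ba} and Ringrose's analysis of chains of invariant subspaces \cite{Ri}; see also \cite{ST}. The second is the core of the paper.

\begin{lemma}\label{struct}
Let $M_1,\dots,M_q$ be compact operators on a Banach space $F$ with $r(F)\le1$.

(a) If $r(F)=1$, there is a nonzero seminorm $N\le\|\cdot\|$ with $N(y)=\max_iN(M_iy)$ for all $y$. It is a norm if $F$ is irreducible.

(b) There are closed invariant subspaces $\{0\}=F_0\subset\dots\subset F_k=F$ such that each $Y=F_l/F_{l-1}$ either has $r(Y)<1$ or is irreducible with $r(Y)=1$.

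(c) $\max_{|w|\le n}\|M_w\|\le Cn^k$ for $n\ge1$.
\end{lemma}

\begin{lemma}\label{core}
Under the assumptions of Lemma \ref{struct} there is an integer $K\ge2$ with the following property. For every $\theta\in(0,1)$ there are $C$ and $\lambda\in(0,1)$ such that, for all $n\ge1$ and $D>0$, every $(D,\theta)$-orbit $f$ of depth $Kn$ satisfies
\begin{equation}\label{key}
\|f(w)\|\le C\big(\sigma_{n,K}(f)+D\lambda^{|w|}\big),\qquad|w|\le n.
\end{equation}
\end{lemma}

\section{Proofs}

The proofs of Theorem \ref{pers} and Lemmas \ref{struct} and \ref{core} come last. They do not use the probabilistic results.

\pf{Lemma \ref{upper}}
Choose $m$ with $\E\log\|A_{0,m}\|<0$. Since $A_{0,m}$ is bounded and $(x^p-1)/p\downarrow\log x$ as $p\downarrow0$, we have $\E\|A_{0,m}\|^p<1$ for some $p>0$. By independence, $\E\|A_{0,n}\|^p\le C\kappa^n$ with $\kappa<1$. Markov's inequality gives the first claim for any $\theta<1$ with $\theta^p>\kappa$.

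Outside an event of probability $Ce^{-cn}$, we have $\sum_{j\le n}\|\eps_{-j}\|\le Cn$ by Chernoff's bound, and also $\|A_{0,j}\|\le\theta^j$ and $\|\eps_{-j}\|\le j$ for all $j>n$. Then $\|X_0\|\le Cna_n+\sum_jj\theta^j$, which proves the second claim.

\pf{Lemma \ref{lower}}
Let $G$ be the set of $j$ with $u_j\ne0$ and $\tau(u_j)\ge\delta\|u_j\|/2$. Then $\sum_{j\in G}\tau(u_j)\ge\delta b/2$. For $j\in G$ and either sign, the centred variable $\xi=\pm u_j(\eps_j)$ satisfies
$$\frac{\tau(u_j)}2=\E\xi^+\le\frac{\tau(u_j)}4+\Big(\E\xi^2\cdot\PP\big(\xi\ge\tau(u_j)/4\big)\Big)^{1/2}.$$
Hence $\PP(\xi\ge\tau(u_j)/4)\ge\delta^2/(64\E\|\eps_0\|^2)$. For one choice of sign, $\pm(Z+\sum_{j\notin G}u_j(\eps_j))\ge0$ with probability at least $1/2$. Use this sign for all $j\in G$ and multiply the probabilities.

\pf{Theorem \ref{all}}
If the norm exists, then $(a_n)$ is bounded and Lemma \ref{upper} gives $X_0\in\mathcal E$.

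Conversely, fix $x\in\B$ and take $\eps_n=\zeta_nx$, where the $\zeta_n$ are i.i.d.\ with density $e^{-|t|}/2$. Let $\E e^{\gamma\|X_0\|}<\infty$. Changing the sign of $\zeta_{-n}$ gives a copy $X_0'$ of $X_0$ with $X_0-X_0'=2\zeta_{-n}A_{0,n}x$. By convexity, $\E\exp(\gamma|\zeta_{-n}|\,\|A_{0,n}x\|)<\infty$, which forces $\|A_{0,n}x\|<1/\gamma$ almost surely. Therefore
$$\|x\|':=\sup_{n\ge0}\operatorname{ess\,sup}\|A_{n,n}x\|$$
is a finite, lower semicontinuous norm dominating $\|\cdot\|$. By Baire's theorem it is equivalent to $\|\cdot\|$. Fubini's theorem gives $\|\rho_0x\|'\le\|x\|'$ almost surely for each $x$. It remains to let $x$ run through a countable dense set.

\pf{Theorem \ref{tail}}
Apply Lemma \ref{upper}, where we may assume $C\ge1$, with $n=\lfloor(\psi(t)-1)/C\rfloor$. Then $Cna_n<t$, so $\PP(\|X_0\|>t)\le e^{-c\psi(t)}$ for large $t$.

For the opposite bound take a unit functional $u$ and a word $\omega=i_1\dots i_H$. Put $u_j=M_{\omega_j}u$ and $b=\sum_{j=0}^H\|u_j\|$, and suppose $b\ge2$. By (A4), $\tau$ is a continuous norm on $\B^*$. Summing \eqref{ehr} gives $b\le1+b/4+C\sum_j\tau(u_j)$. Thus $\sum_j\tau(u_j)\ge\delta b$, with $\delta$ independent of $u$ and $\omega$.

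The event $\{\rho_0=R_{i_1},\dots,\rho_{-H+1}=R_{i_H}\}$ has probability at least $e^{-CH}$. Conditionally on it, $u(X_0)=\sum_{j\le H}u_j(\eps_{-j})+Z$, where $Z$ is independent of $(\eps_{-H},\dots,\eps_0)$. Lemma \ref{lower} yields
\begin{equation}\label{burst}
\PP(\|X_0\|\ge\delta b/8)\ge e^{-CH}.
\end{equation}

If $r=1$, then \eqref{pers1} and \eqref{burst} give $\PP(\|X_0\|\ge cna_n)\ge e^{-Cn}$ for large $n$. Take $n=l\psi(t)$ with a fixed integer $l>1/c$. Then $cna_n>t$, and the claim follows.

If $r>1$, we can achieve $b\ge r^H/2$ for every $H$. So $-\log\PP(\|X_0\|>t)\le C\log t$ for large $t$. Finally $\log t\le C\psi(t)$, because $a_n\le a_1^n$.

\pf{Corollary \ref{cor}}
The norm in part 1 exists if and only if $(a_n)$ is bounded; in that case one can take the norm $\|\cdot\|'$ above. Boundedness implies $X_0\in\mathcal E$ by Lemma \ref{upper}. Conversely, let $X_0\in\mathcal E$. If $r<1$, then $(a_n)$ is bounded. If $r\ge1$, Theorem \ref{tail} gives $\psi(t)\ge ct$, and the choice $t=na_n$ gives $a_n\le1/c$.

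If $r>1$, we have just seen that $\PP(\|X_0\|>t)\ge t^{-C}$ for large $t$. If $r\le1$, then $a_n$ grows at most polynomially by Lemma \ref{struct}(c), and Lemma \ref{upper} completes the proof of part 2.

\pf{Theorem \ref{mean}}
\emph{Lower bound.} Let $\omega=i_1\dots i_H$ with $H<n$, let $\|u\|=1$, and put $u_j=\phi_u(\omega_j)$ and $b=\sum_{j=0}^H\|u_j\|$. Conditionally on $\rho_n=R_{i_1},\dots,\rho_{n-H+1}=R_{i_H}$, we have $u(S_n)=\sum_{j\le H}u_j(\eps_{n-j})+Z$ with $Z$ independent of these innovations. As before, for fixed $\delta>0$,
\begin{equation}\label{burst2}
\sum_j\tau(u_j)\ge\delta b\quad\Longrightarrow\quad\PP(\|S_n\|\ge\delta b/8)\ge e^{-CH}.
\end{equation}

Suppose $(s_n)$ is unbounded. By \eqref{pers2} we can take $H=Km$ and $b\ge cms_m$. Applying \eqref{ehr} to $M_{i_j}u_{j-1}=u_j-u$ gives $b\le b/4+C\sum_j\tau(u_j)+CH$. Since $H=o(b)$, \eqref{burst2} applies for large $m$, and $\PP(\|S_n\|\ge cms_m)\ge e^{-Cm}$ whenever $Km<n$. Take $m=l\varphi(n)$ with a fixed integer $l>x/c$. This is allowed because $\varphi(n)=o(n)$.

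Suppose $(s_n)$ is bounded, so that $\varphi(n)\asymp n$. Fix $u$ and take any word of length $H=n-1$. The $u_j$ lie in a fixed compact set, and $1\le\|u_j\|+C\|u_{j-1}\|$. Hence $\tau(u_j)+\tau(u_{j-1})\ge c$. So $b$ and $\sum_j\tau(u_j)$ both have order $n$, and \eqref{burst2} gives the claim for small $x$.

\emph{Upper bound.} Since $\varphi(n)\le n$, events of probability $Ce^{-cn}$ may be discarded. Put
$$U_n=\sum_{j=1}^n\ \sum_{k=0}^{n-j}A_{j+k,k}\,\eps_j.$$
This is the sum of the first $n$ values of the recursion started from zero. Let $X'$ be the recursion started from $X'_{-n}=0$. Then $\sum_{k=1}^nX_k'$ is the difference of two variables distributed as $U_{2n}$ and $U_n$. Also $X_k-X_k'=A_{k,k+n}X_{-n}$. By Lemma \ref{upper} and $\E\|X_0\|<\infty$, we have $\sum_{k=1}^n\|X_k-X_k'\|\le1$ outside an event of probability $Ce^{-cn}$. It is therefore enough to prove the bound for $U_n$ and every $x>0$.

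Take $\theta$ from Lemma \ref{upper} and let $T_j=\sup\{k\ge0:\|A_{j+k,k}\|\ge\theta^k\}$. For a fixed integer $H\ge1$ put $\xi_j=\sum_{k=0}^HA_{j+k,k}\eps_j$. Then
$$\|U_n\|\le\Big\|\sum_{j=1}^{n-H}\xi_j\Big\|+s_H\sum_{j=n-H+1}^n\|\eps_j\|+\frac{\theta^H}{1-\theta}\sum_{j=1}^n\|\eps_j\|+2\sum_{j=1}^ns_{T_j}1_{\{T_j>H\}}\|\eps_j\|.$$
For large $H$, each of the first three terms exceeds $nx/4$ with exponentially small probability. For the second and third this is Chernoff's bound. The first splits into $H$ sums of centred i.i.d.\ variables in $\mathcal E$. By the law of large numbers in $L^1$, these can be cut into blocks of a fixed length $d$ whose sums have expected norm below $dx/8$, and Chernoff's bound applies to the norms of the block sums.

For the last term put $m=\varphi(n)-1$, so that $ms_m<n$. As $s_k\le(k+1)a_k$ grows at most polynomially, $m\ge n^c$ for large $n$. Hence $\PP(\max_{1\le j\le n}T_j>m)\le Cne^{-cm}\le e^{-cm/2}$. It remains to bound
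$$W=\sum_{j\in J}s_{T_j}\|\eps_j\|,\qquad J=\{1\le j\le n:H<T_j\le m\}.$$
Choose $C_0$ and a small $\delta>0$ with $\E e^{t\|\eps_0\|}\le e^{C_0t}$ for $0\le t\le\delta$. With $\gamma=\delta/s_m$, integration over the noise gives
$$\E e^{\gamma W}\le\E\exp\Big(C_0\gamma\sum_{j\in J}s_{T_j}\Big).$$

Consider the intervals $\Lambda=\{j+1,\dots,j+k\}$ with $1\le j\le n$ and $H<k\le m$. Call $\Lambda$ \emph{bad} if $\|A_{j+k,k}\|\ge\theta^k$. Disjoint intervals are bad independently. Go through the bad intervals $\{j+1,\dots,j+T_j\}$, $j\in J$, in order of decreasing length, and select each one that is disjoint from those already selected. Each of these intervals meets a selected $\Lambda$ that is at least as long, and at most $2|\Lambda|$ indices $j$ are attached to $\Lambda$ in this way. So the last exponent is at most the sum of $y_\Lambda:=2C_0\gamma|\Lambda|s_{|\Lambda|}$ over the selected intervals.

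Expand the product of the factors $1+(e^{y_\Lambda}-1)$ over the selected intervals, and bound the result by the sum over all disjoint families of bad intervals. Independence gives
$$\E e^{\gamma W}\le\prod_\Lambda\big(1+\PP(\Lambda\text{ is bad})(e^{y_\Lambda}-1)\big)\le\exp\Big(C\gamma n\sum_{k>H}ks_ke^{-(c-2C_0\delta)k}\Big).$$
Here we used $e^y-1\le ye^y$ and $y_\Lambda\le2C_0\delta|\Lambda|$. Take $\delta$ with $2C_0\delta<c$, and then $H$ so large that the right side is at most $e^{\gamma nx/16}$. Then
$$\PP(W>nx/8)\le e^{-\gamma nx/16}\le e^{-\delta xm/16},$$
which ends the proof.

\pf{Theorem \ref{pers}}
Take $K,C,\lambda$ from Lemma \ref{core} with $F=\B^*$ and $\theta=1/2$. We prove both inequalities with $K+1$ in place of $K$.

Let $r=1$ and let $b$ be the left side of \eqref{pers1}. Applying \eqref{key} to $f(w)=M_wu$ with $D=1$ gives $a_n\le C(b/n+1)$. By Lemma \ref{struct}(a) there are a unit vector $u$ and an infinite word $\omega$ with $\|M_{\omega_j}u\|\ge N(M_{\omega_j}u)=N(u)>0$ for all $j$. So $b\ge cn$, and \eqref{pers1} follows.

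Now let $b$ be the left side of \eqref{pers2}. Since $\|u\|\le\|\phi_u(wi)\|+\|M_i\|\,\|\phi_u(w)\|$, again $b\ge cn$. Choose $L$ with $2C\lambda^L\le1/2$; we may assume $n\ge L$. For $\|u\|=1$ and $|v|\le n$, the map
$$f(w)=\phi_u(vw)-\phi_u(w)=M_w(\phi_u(v)-u)$$
is a $(2s_n,1/2)$-orbit with $\sigma_{n,K}(f)\le2b/n$. For $|w|=L$, \eqref{key} gives $\|\phi_u(vw)\|\le s_L+2Cb/n+s_n/2$. Hence $s_n\le2s_L+4Cb/n$, which proves \eqref{pers2}.

\pf{Lemma \ref{struct}}
(a) For $0<x<1$ put $P_x(y)=\sup_\omega\sum_{j\ge0}x^j\|M_{\omega_j}y\|$, the supremum being over infinite words. Let $\Pi_x=\sup_{\|y\|\le1}P_x(y)$, which is finite. We have
$$P_x(y)=\|y\|+x\max_iP_x(M_iy).$$
If $\Pi_x\le\Pi$ for all $x$, then $P=\sup_xP_x$ is an equivalent norm with $P(M_iy)\le(1-1/\Pi)P(y)$, contrary to $r(F)=1$. So $\Pi_x\to\infty$ as $x\uparrow1$.

Let $N$ be the pointwise limit of $P_x/\Pi_x$ along an ultrafilter converging to $1$. It is a seminorm, $N\le\|\cdot\|$, and $N(y)=\max_iN(M_iy)$. There are $z_x\in\mathcal K_F$ with $P_x(z_x)\ge\Pi_x/2-1$. By compactness they converge along the ultrafilter to some $z$, and $N(z)\ge1/2$. The kernel of $N$ is thus a proper closed invariant subspace.

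(b) Take a maximal chain of closed invariant subspaces. It is stable under intersections and under closures of unions. Call a pair $V\subset U$ of its members a \emph{step} if no member lies strictly between them, or if all $M_i$ have norm at most $1/2$ on $U/V$. In the first case $U/V$ is irreducible, by maximality. It suffices to reach $F$ from $\{0\}$ in finitely many steps.

Let $V$ be the closure of the union of all members that can be so reached. The compact set $\mathcal K_V$ lies within distance $1/2$ of one of them, so $V$ can be reached as well. Suppose $V\neq F$. Then no pair $V\subsetneq U$ is a step. Hence the members $U\supsetneq V$ have intersection $V$, and the compact sets $\{y\in\mathcal K_F\cap U:\operatorname{dist}(y,V)\ge1/2\}$ are nonempty. These sets are nested and have empty intersection, which is impossible.

(c) The products are bounded on each quotient $Y$ in (b). This is clear if $r(Y)<1$, and otherwise it follows by iterating \eqref{ehr} with the norm from (a). For a trajectory $u_j=M_{\omega_j}u$ with $\|u\|\le1$, we can therefore choose $u_j'\in F_{k-1}$ with $\|u_j-u_j'\|\le C$. Then $\|u_0'\|\le C$ and $\|u_j'-M_{i_j}u_{j-1}'\|\le C$. So the growth on $F$ exceeds that on $F_{k-1}$ by a factor of at most $Cn$, and induction applies.

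\pf{Lemma \ref{core}}
We use induction on the length $k$ of the chain in Lemma \ref{struct}(b), the case $k=0$ being trivial. Suppose the lemma holds on $F'=F_{k-1}$ with the integer $K$. We prove it on $F$ with $K+3$. Put $Y=F/F'$ and denote the quotient map by a bar. Constants may depend on the operators and on $\theta$, but not on $n$, $D$ or the orbit.

\emph{Step 1: orbits that decay in the quotient.} Let $0<\vartheta<1$, and let $h$ be a $(D,\vartheta)$-orbit of depth $Kn$ in $F$ with $\|\bar h(w)\|\le D\vartheta^{|w|}$ for all $|w|\le Kn$. We claim that $h$ satisfies \eqref{key}, with $C$ and $\lambda$ depending on $\vartheta$.

Choose $h'(w)\in F'$ with $\|h(w)-h'(w)\|\le2D\vartheta^{|w|}$. Then $h'$ is a $(CD,\vartheta)$-orbit in $F'$, and $\sigma_{n,K}(h')\le\sigma_{n,K}(h)+CD\vartheta^n$. The claim follows from the induction hypothesis.

Now let $f$ be a $(D,\theta)$-orbit of depth $(K+3)n$, and put $\sigma=\sigma_{n,K+3}(f)$. We are free to increase $\theta$. If $r(Y)<1$, take $\theta>r(Y)$. Summing the errors gives $\|\bar f(w)\|\le CD\theta^{|w|}$, and Step 1 finishes the proof.

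From now on $Y$ is irreducible, $r(Y)=1$, and $N$ is the norm on $Y$ from Lemma \ref{struct}(a). We assume $\theta\ge1/2$. We also assume that $n$ exceeds a large constant, since for bounded $n$ the inequality follows from \eqref{drift}.

\emph{Step 2: the size of the quotient orbit.} Let $\nu_j=\max_{|w|=j}N(\bar f(w))$ and $\eta=\nu_n$. The identity for $N$ gives $|\nu_{j+1}-\nu_j|\le D\theta^j$. Hence $\eta\le CD$ and $\nu_j\le\eta+CD\theta^{\min(j,n)}$. By \eqref{ehr},
$$\|\bar f(wi)\|\le\tfrac14\|\bar f(w)\|+C\nu_{|w|}+D\theta^{|w|},$$
so that $\|\bar f(w)\|\le C(\eta+D\theta^{\min(|w|,n)})$. Let $m\ge1$ be the least integer with $D\theta^m\le\eta$, and $m=\infty$ if $\eta=0$. Then $\eta\le CD\theta^m$, and
\begin{equation}\label{quot}
\|\bar f(w)\|\le C_1D\theta^{\min(|w|,m,n)}.
\end{equation}
If $n<2Km$, the exponent in \eqref{quot} is at least $|w|/(2K^2)$ for $|w|\le Kn$, and Step 1 finishes the proof. We therefore assume $n\ge2Km$. Then $\eta>0$ and
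\begin{equation}\label{small}
D\theta^n\le\eta\theta^{n/2},\qquad\|\bar f(w)\|\le C_1\eta\quad\text{for }|w|\ge m.
\end{equation}
In Steps 3 and 4 we cancel this non-decaying part of $\bar f$ by subtracting later pieces of $f$ itself.

\emph{Step 3: correcting orbits.} Start from a word of length $n$ attaining $\nu_n$. Extend it to length $2n$, at each stage appending to the current word $w$ a letter $i$ that maximizes $N(M_i\bar f(w))$. By \eqref{small}, $N(\bar f)\ge\eta/2$ on all prefixes of lengths $n,\dots,2n$. By the definition of $\sigma$, one of these prefixes, say $t$, has $\|f(t)\|\le\sigma$. In particular,
\begin{equation}\label{eta}
D\theta^m\le\eta\le2\sigma.
\end{equation}

Some vector $M_i\bar f(t)/\eta$ lies in the compact set $Q=\{y\in C_1\mathcal K_Y:N(y)\ge1/2\}$. For each $y\in Q$ the vectors $M_py$, with $p$ a word, span a dense subspace of $Y$. So finitely many linear combinations of them approximate every point of $\mathcal K_Y$ within $1/16$. The same combinations work within $1/8$ on a neighbourhood of $y$. A finite cover of $Q$ yields constants $\ell,C_2$ with the following property. For each $z\in Y$ and each letter $i$ there are coefficients $\alpha=(\alpha_p)_{|p|\le\ell}$ with
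\begin{equation}\label{coef}
|\alpha|:=\sum_p|\alpha_p|\le\frac{C_2\|z\|}\eta,\qquad\Big\|M_iz-\sum_p\alpha_pM_p\bar f(t)\Big\|\le\frac{\|z\|}8.
\end{equation}
Put $g_\alpha(w)=\sum_p\alpha_pf(tpw)$ for $|w|\le Kn$. The words $tpw$ have lengths between $n$ and $(K+3)n$, as $n\ge\ell$. By \eqref{drift} and \eqref{small}--\eqref{coef}, for large $n$,
\begin{equation}\label{g1}
\|M_iz-\bar g_\alpha(\emptyset)\|\le\tfrac14\|z\|,\qquad\|g_\alpha(w)\|\le C(|w|)\,|\alpha|\sigma,
\end{equation}
where $C(j)$ is a constant for each fixed $j$. Directly from the definitions, for every letter $i'$ and every word $\omega$ of length at most $Kn$,
\begin{equation}\label{g2}
\|g_\alpha(wi')-M_{i'}g_\alpha(w)\|\le|\alpha|\eta\theta^{n/2+|w|},\qquad\sum_{j=0}^{|\omega|}\|g_\alpha(\omega_j)\|\le|\alpha|n\sigma.
\end{equation}

\emph{Step 4: a contraction inequality.} We show that for some constant $L$,
\begin{equation}\label{contr}
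\|f(vw)\|\le\tfrac12\|f(v)\|+C\sigma\qquad(m\le|v|\le n,\ |w|=L).
\end{equation}
Fix $v$. For $|w|\le Kn$ define recursively
$$h(w)=f(vw)-\sum_{w=w'w'',\ w'\ne\emptyset}g_{\alpha(w')}(w''),$$
where $\alpha(wi)$ is given by \eqref{coef} for $z=\bar h(w)$ and the letter $i$. For $|w|=j$ we then have
$$h(wi)=M_ih(w)-g_{\alpha(wi)}(\emptyset)+e(w,i),$$
where, by \eqref{eta} and \eqref{g2},
$$\|e(w,i)\|\le\eta\theta^j+\eta\theta^{n/2}\sum_{l=1}^j|\alpha(w_l)|\theta^{j-l}.$$
Put $\vartheta=\sqrt\theta$ and $C_3=\max(C_1,8)$. We claim that
\begin{equation}\label{decay}
\|\bar h(w)\|\le C_3\eta\vartheta^{|w|}.
\end{equation}
For $w=\emptyset$ this is \eqref{small}. If it holds for $w$ and its prefixes, then $|\alpha(w_l)|\le C_2C_3\vartheta^{l-1}$. So for large $n$,
$$\|e(w,i)\|\le\eta\vartheta^j\Big(1+\frac{C_2C_3\theta^{n/2}}{\vartheta(1-\vartheta)}\Big)\le\frac{C_3}4\eta\vartheta^j.$$
With \eqref{g1} this gives $\|\bar h(wi)\|\le C_3\eta\vartheta^j/2\le C_3\eta\vartheta^{j+1}$, which proves \eqref{decay}.

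These estimates, \eqref{eta} and \eqref{g1} show that $h$ satisfies the hypotheses of Step 1 with $\|f(v)\|+C\sigma$ in place of $D$. The sums $\sum_l|\alpha(\omega_l)|$ are bounded by a constant, so \eqref{g2} gives $\sigma_{n,K}(h)\le C\sigma$. Step 1 now yields
$$\|h(w)\|\le C\sigma+C_4\lambda^{|w|}\|f(v)\|,\qquad|w|\le n.$$
Choose $L\ge1$ with $C_4\lambda^L\le1/2$, and assume $n\ge L$. For $|w|=L$, \eqref{g1} gives $\|f(vw)-h(w)\|\le C\sigma$. This proves \eqref{contr}.

\emph{Step 5: conclusion.} Since $r(F)\le1$, \eqref{drift} gives $\|f(v)\|\le CD2^{m/(2L)}$ for $|v|<m+L$. Iterating \eqref{contr} from a prefix of length in $[m,m+L)$, we obtain for $2m\le|w|\le n$
\begin{equation}\label{late}
\|f(w)\|\le C\sigma+CD2^{m/(2L)-(|w|-m)/L}\le C\big(\sigma+D2^{-|w|/(4L)}\big).
\end{equation}
For the remaining words apply Step 1 to $f$ with $2m$ in place of $n$. This is possible because the exponent in \eqref{quot} is at least $|w|/(2K)$ for $|w|\le2Km$. As $2Km\le n$, \eqref{late} gives $\sigma_{2m,K}(f)\le C(\sigma+D2^{-2m/(4L)})$. Hence $\|f(w)\|\le C(\sigma+D\lambda_1^{|w|})$ for $|w|\le2m$, with a constant $\lambda_1<1$. Together with \eqref{late}, this completes the induction.

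\medskip
We end with two examples. In both, one regime is the zero operator, so that (A2) holds.

\begin{example}\label{ex1}
Let $\B=L^2[0,1]$ and let the $\eps_n$ be independent Brownian motions, so that (A4) holds. Any finitely many square integrable kernels satisfy (A3). Take orthonormal functions $e_1,\dots,e_d$ and $\kappa=\pm1$, and let $R$ have the kernel
$$\kappa\Big(\sum_{k\le d}e_k(t)e_k(s)+\sum_{k<d}e_k(t)e_{k+1}(s)\Big).$$
For the regimes $R$ and $0$ we have $a_n\asymp n^{d-1}$, so $-\log\PP(\|X_0\|>t)\asymp t^{1/d}$. For $\kappa=1$ we have $s_n\asymp n^d$ and $\varphi(n)\asymp n^{1/(d+1)}$. For $\kappa=-1$ we have $s_n\asymp n^{d-1}$ and $\varphi(n)\asymp n^{1/d}$. Thus for $d=1$ both processes belong to $\mathcal E$, but only the second has a sample mean that concentrates exponentially.

Any finite family of matrices can be placed on the span of the $e_k$ in the same way, with the zero regime added. The pair of Varney and Morris \cite{VM}, which has $a_n\asymp n^{1/3}$, gives $-\log\PP(\|X_0\|>t)\asymp t^{3/4}$. More generally, $a_n\asymp n^\beta$ gives the order $t^{1/(1+\beta)}$. For pairs with prescribed power growth see \cite{CS}.
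\end{example}

\begin{example}\label{ex2}
Let $\B=\ell^2$ and $Re_k=(1+1/k)^{1/4}e_{k+1}$. The adjoint of this non-compact operator is one of the absolutely Ces\`aro bounded shifts of \cite{BBMP}. Let $\rho_0$ be $R$ or $0$ with probability $1/2$ each. Then $a_n=(n+1)^{1/4}$ and $\psi(t)\asymp t^{4/5}$. On the other hand,
$$\sum_{j<n}\|R^{*j}u\|^2=\sum_{k\ge1}\langle u,e_k\rangle^2\sum_{j<\min(n,k)}\Big(\frac k{k-j}\Big)^{1/2}\le2n\|u\|^2,$$
because the inner terms increase with $j$ and their mean over $0\le j<k$ is at most $2$.

We have $X_0=\sum_{j<T}R^j\eps_{-j}$, where $T$ is independent of the noise and $\PP(T=k)=2^{-k}$ for $k\ge1$. By duality and the Cauchy--Schwarz inequality,
$$\|X_0\|\le\Big(2T\sum_{j<T}\|\eps_{-j}\|^2\Big)^{1/2}\le\sum_{j<T}\big(1+\|\eps_{-j}\|^2\big).$$
So $X_0\in\mathcal E$ for every bounded or Gaussian noise. Hence Theorem \ref{tail} and part 1 of Corollary \ref{cor} fail without compactness. By Theorem \ref{all}, some other noise in $\mathcal E$ gives $X_0\notin\mathcal E$, so here the order of the tail does depend on the noise.
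\end{example}

\begin{thebibliography}{99}
\bibitem{AIR} G. Alsmeyer, A. Iksanov, U. R\"osler, On distributional properties of perpetuities, \emph{J. Theoret. Probab.} 22 (2009).
\bibitem{Ba} N. E. Barabanov, Lyapunov indicator of discrete inclusions I, \emph{Autom. Remote Control} 49 (1988).
\bibitem{BGM} J.-B. Bardet, H. Gu\'erin, F. Malrieu, Long time behavior of diffusions with Markov switching, \emph{ALEA} 7 (2010).
\bibitem{BBMP} T. Berm\'udez, A. Bonilla, V. M\"uller, A. Peris, Ces\`aro bounded operators in Banach spaces, \emph{J. Anal. Math.} 140 (2020).
\bibitem{Bosq} D. Bosq, \emph{Linear Processes in Function Spaces}, Springer, 2000.
\bibitem{BM} S. Boukhiar, T. Mourid, Limit theorems for Hilbertian autoregressive processes with random coefficients, \emph{Ann. ISUP} 62 (2018).
\bibitem{CS} M. J. Colbrook, G. Stepaniants, Numerical linear algebra, explained: twenty problem resolutions, arXiv:2611.40370.
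\bibitem{GG} C. M. Goldie, R. Gr\"ubel, Perpetuities with thin tails, \emph{Adv. Appl. Probab.} 28 (1996).
\bibitem{Gu} S. Guillas, Doubly stochastic Hilbertian processes, \emph{J. Appl. Probab.} 39 (2002).
\bibitem{HW} P. Hitczenko, J. Weso{\l}owski, Perpetuities with thin tails revisited, \emph{Ann. Appl. Probab.} 19 (2009).
\bibitem{Ke} H. Kesten, Random difference equations and renewal theory for products of random matrices, \emph{Acta Math.} 131 (1973).
\bibitem{Ko} B. Ko{\l}odziejek, On perpetuities with light tails, arXiv:1711.08912.
\bibitem{LK} J. Le Bihan, B. Ko{\l}odziejek, Perpetuities with light tails and the local dependence measure, arXiv:2503.18697.
\bibitem{PJ} V. Yu. Protasov, R. M. Jungers, Resonance and marginal instability of switching systems, arXiv:1411.0497.
\bibitem{Ri} J. R. Ringrose, Super-diagonal forms for compact linear operators, \emph{Proc. London Math. Soc.} 12 (1962).
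\bibitem{RS} G.-C. Rota, G. Strang, A note on the joint spectral radius, \emph{Indag. Math.} 22 (1960).
\bibitem{Sh} S. Sharipov, On limit theorems for functional autoregressive processes with random coefficients, arXiv preprint, December 2022.
\bibitem{ST} V. S. Shulman, Yu. V. Turovskii, Joint spectral radius, operator semigroups, and a problem of W. Wojty\'nski, \emph{J. Funct. Anal.} 177 (2000).
\bibitem{VM} J. Varney, I. D. Morris, On marginal growth rates of matrix products, arXiv:2209.00449.
\end{thebibliography}

\end{document}
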